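\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TVG}{\mathrm{TV}_{\mathrm{G}}}
\newcommand{\TVF}{\mathrm{TV}_{\mathrm{FE}}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{The Number of Views Needed for Well-Posed Total Variation Tomography: Graph and Finite Element Discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when total variation regularized tomography on a grid of $N^d$ points, $d\ge2$, has a unique and continuous solution for all data. The answer depends on how the total variation is discretized. For graph total variation with any finite reflection-symmetric stencil containing the nearest neighbours, one parallel-beam view that is not parallel to an edge of the graph makes the problem ill-posed for large $N$, unless the number of measurements is of order $N^d$. This holds for all nonnegative projectors with bounded footprint whose column sums over that view are bounded above and below. For the isotropic total variation of piecewise linear finite elements, almost every matrix with a given ray pattern yields a well-posed problem, under a connectivity and matching condition that $O(N^{d-1})$ rays can meet. For the Kaiser--Bessel projector, under explicit conditions on the geometry, it is enough to choose the detector offsets generically. In two and three dimensions, four suitable views then suffice for every $N$, whereas graph total variation needs a number of views proportional to $N$.
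\end{abstract}

\section{Introduction}

In computed tomography (CT), an image $x\in\R^V$ on the grid $V=\{0,\dots,N-1\}^d$, $d\geq 2$, is estimated from measurements $b\approx Ax$, where each row of $A$ integrates the image along a ray. A view consists of about $N^{d-1}$ rays, so with far fewer than $N$ views the matrix $A$ has a large null space. The usual remedy is to solve
\begin{equation}\label{eq:problem}
\argmin_{x\in\R^V}\Big\{\tfrac12\|Ax-b\|_2^2+\gamma f(x)\Big\},\qquad \gamma>0,
\end{equation}
where $f$ is a discrete total variation (TV), possibly combined with the constraint $x\ge0$. We call \eqref{eq:problem} well-posed if it has exactly one solution for every $b$ and this solution is a continuous function of $b$. Our question is how many views this takes.

Uniqueness for all data has been studied for the lasso and the generalized lasso \cite{tibshirani,ali,ewald} and for polyhedral norms \cite{schneider}. Everink, Dong and Andersen \cite{eda} characterized well-posedness for convex piecewise linear $f$ with full-dimensional domain. They showed that it holds almost surely for continuously distributed matrices with enough rows, and that verifying it is co-NP-hard. CT matrices are sparse and structured, so the almost sure result does not apply to them. In fact, \cite[Subsection 4.2]{eda} gives a combinatorial construction showing that a scan containing the row and column sums of an image must be injective to be well-posed with nearest-neighbour TV. The authors point out that other geometries need separate constructions, and that isotropic TV lies outside their piecewise linear framework.

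For a single given image, J{\o}rgensen, Kruschel and Lorenz \cite{jkl} derived numerical uniqueness tests for anisotropic and isotropic TV and applied them to CT. Stability near a given solution has been characterized for several classes of non-polyhedral regularizers \cite{cui,nghia,smulansky}. In particular, local single-valuedness implies Lipschitz continuity when the conjugate of $f$ is $C^2$-cone reducible \cite{cui}. These are conditions to be checked at each solution, and they do not tell which scans satisfy them for all data.

In this work, we treat two families of discretizations, defined in Section \ref{sec:tv}. The first is graph total variation $\TVG$, a weighted sum of absolute differences over a finite reflection-symmetric stencil that contains the nearest neighbours. It includes anisotropic TV and the larger stencils used to approximate Euclidean perimeter \cite{boykov}. The second is $\TVF$, the isotropic total variation of the piecewise linear interpolant of $x$ \cite{bartels}.

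Our general results are Theorems \ref{thm:ill}, \ref{thm:unique} and \ref{thm:lip}. To compare the two regularizers on one matrix, we specialize them here to the Kaiser--Bessel projector of Lewitt \cite{lewitt}. View $k\in\{1,\dots,K\}$ is given by a matrix $P_k\in\R^{(d-1)\times d}$ with orthonormal rows and by a detector offset $s_k\in\R^{d-1}$. Its direction is a unit vector $\xi_k\in\Null(P_k)$. With detector spacing $\Delta>0$, its rays are the lines $\{z: P_kz=s_k+\Delta i\}$, $i\in\Z^{d-1}$, and
\begin{equation}\label{eq:kb}
A_{(k,i),p}=\psi\big(\|P_kp-s_k-\Delta i\|_2\big),\qquad
\psi(t)=w^{\ell+1/2}I_{\ell+1/2}(\alpha w),\quad w=\sqrt{1-t^2/a^2},
\end{equation}
for $t<a$, with $\psi(t)=0$ for $t\ge a$. Here $I_{\ell+1/2}$ is the modified Bessel function, $\ell\ge0$ is an integer, $\alpha>0$, and zero rows are discarded.

\begin{theorem}[number of views for well-posedness]\label{thm:main}
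Let $A$ be given by \eqref{eq:kb} with $2a>\sqrt d+\Delta\sqrt{d-1}$.
\begin{enumerate}
\item[(i)] Let $f=\TVG$ and assume that $\xi_1$ is not parallel to a vector of the stencil. There are $c,N_0>0$, depending only on $d$, $\xi_1$, $\psi$, $\Delta$ and the weighted stencil, such that the following holds for $N\ge N_0$ and $K\le cN$. For all choices of the other views, the offsets and $\gamma$, the solution set of \eqref{eq:problem} has dimension at least $cN^d$ for every $b$ in a non-empty open set.
\item[(ii)] Let $f=\TVF$ and $N\ge2$, and assume that
\begin{align}
&\textstyle\sum_{k=1}^K|(\xi_k)_j|\ge2\Delta^{d-1} &&\text{for } j=1,\dots,d,\label{eq:cover}\\
&P_k(p-p')\notin\Delta\Z^{d-1} &&\text{for all $k$ and all distinct } p,p'\in V.\label{eq:nonres}
\end{align}
Then, for almost every $(s_1,\dots,s_K)$, problem \eqref{eq:problem} is well-posed for all $\gamma>0$.
\end{enumerate}
Both statements also hold with the constraint $x\ge0$. Without the constraint, the solution map in (ii) is locally Lipschitz.
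\end{theorem}

For example, let $d=2$, $\Delta=1$ and $a=2$, and take four views at the angles $\theta+k\pi/4$. For all but countably many $\theta$, part (ii) applies for every $N$ and part (i) applies for all large $N$. The same $O(N)$ measurements then single out one image under $\TVF$, whatever the data, and can leave a solution set of dimension $cN^2$ under $\TVG$.

Section \ref{sec:tv} develops the geometry of the two regularizers. Section \ref{sec:wp} uses it to study existence, uniqueness and continuity for general classes of forward operators. Section \ref{sec:impl} applies these results to parallel-beam scans, proves Theorem \ref{thm:main}, and shows that the order $N$ in part (i) is sharp.

\section{Total variation on grids}\label{sec:tv}

An image $x$ solves \eqref{eq:problem} if and only if $A^T(b-Ax)\in\gamma\,\partial f(x)$. All solutions for the same $b$ have the same values $Ax$ and $f(x)$, by strict convexity of the data term. If $f$ is a seminorm and $v\in\partial f(0)$, then
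\[
\cone(v):=\{x: v\in\partial f(x)\}=\{x: v^Tx=f(x)\}
\]
is a convex cone, namely the normal cone of $\partial f(0)$ at $v$. If $v=A^Ty$, then every $x\in\cone(v)$ solves \eqref{eq:problem} for $b=Ax+\gamma y$. Such a cone is accessible in the terminology of \cite{schneider,eda}. This section collects the tools that we need to control these cones.

For $E\subseteq V$ we write $\one_E$ for its indicator vector and $v(E)=\sum_{p\in E}v_p$. We also write $B_r(p)=\{q\in V:\|q-p\|_\infty\le r\}$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Graph total variation}

\begin{definition}[graph total variation]
A stencil is a finite set $\mathcal E\subset\Z^d\setminus\{0\}$ containing the standard unit vectors, with weights $\omega_e>0$, such that the set and the weights are invariant under changing the sign of any one coordinate. We put $L=\max_{e\in\mathcal E}\|e\|_\infty$ and
\[
\TVG(x)=\frac12\sum_{e\in\mathcal E}\ \sum_{p,\,p+e\in V}\omega_e|x_{p+e}-x_p|,\qquad \Per(E)=\TVG(\one_E).
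\]
\end{definition}

By the coarea formula, $v\in\partial\TVG(0)$ if and only if $v(V)=0$ and $v(E)\le\Per(E)$ for all $E\subseteq V$. For such $v$, we call $E$ \emph{tight} if $v(E)=\Per(E)$, that is, if $\one_E\in\cone(v)$. The complement of a tight set is tight for $-v$. The edge-isoperimetric inequality for the grid \cite{bollobas} gives
\begin{equation}\label{eq:iso}
\Per(E)\ge c\,|E|^{1-1/d}\qquad\text{if }|E|\le N^d/2,
\end{equation}
where $c>0$ depends only on the stencil.

The first lemma is a discrete version of De Giorgi's density estimate for almost minimal sets, and the proof is the classical one, see \cite{maggi}.

\begin{lemma}[density of tight sets]\label{lem:density}
There are $\kappa,c>0$, depending only on $d$ and the stencil, with the following property. If $E$ is tight for $v$, $p\in E$, $1\le r\le N/8$ and $v\le\kappa/r$ on $B_r(p)$, then $|E\cap B_r(p)|\ge cr^d$.
\end{lemma}
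\begin{proof}
Let $F_s=E\cap B_s(p)$ and $\mu(s)=|F_s|$. The edges between $F_s$ and $E\setminus F_s$ have total weight at most $C(\mu(s+L)-\mu(s))$, and twice this weight equals $\Per(F_s)+\Per(E\setminus F_s)-\Per(E)$. Since $\Per(E)=v(E)$ and $\Per(E\setminus F_s)\ge v(E\setminus F_s)$, we get
\[
\Per(F_s)\le v(F_s)+2C\big(\mu(s+L)-\mu(s)\big).
\]
For $s\le r$ we have $\mu(s)\le(3r)^d\le N^d/2$ and $v(F_s)\le3\kappa\mu(s)^{1-1/d}$. For small $\kappa$, inequality \eqref{eq:iso} gives $\mu(s+L)-\mu(s)\ge c\mu(s)^{1-1/d}$. As $\mu\ge1$, this implies $\mu(s+L)^{1/d}\ge\mu(s)^{1/d}+c'$ for a constant $c'>0$. Hence $\mu(r)^{1/d}\ge1+c'\lfloor r/L\rfloor$.
\end{proof}

Let $\nu\in\R^d$ have positive coordinates and satisfy $\nu^Te\ne0$ for all $e\in\mathcal E$. We call a point $p+e\in V$ with $e\in\mathcal E$ an \emph{upper neighbour} of $p$ if $\nu^Te>0$, and a \emph{lower neighbour} otherwise.

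\begin{lemma}[removing and adding a point]\label{lem:moves}
Let $E$ be tight for $v$, and let $p\in V$ have all coordinates at most $N-1-L$.
\begin{enumerate}
\item[(i)] If $p\in E$, $v_p\le0$ and no upper neighbour of $p$ is in $E$, then $E\setminus\{p\}$ is tight.
\item[(ii)] If $p\notin E$, $v_p\ge0$, all coordinates of $p$ are at least $L$ and all lower neighbours of $p$ are in $E$, then $E\cup\{p\}$ is tight.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Per-v$ is nonnegative on all sets, and given the sign of $v_p$, it suffices to show that the perimeter does not increase. Let $\omega^+$ and $\omega^-$ be the total weights of the edges from $p$ to its upper and lower neighbours. In (ii) the perimeter changes by at most $\omega^+-\omega^-=0$.

In (i) it changes by at most $\omega^--\omega^+$. Let $p+e$ be a lower neighbour and $J=\{j:|e_j|>p_j\}$, so that $e_j>0$ for $j\in J$. Let $e'$ be obtained from $e$ by changing the signs of the coordinates outside $J$. Then $p+e'\in V$ and $\nu^Te'=-\nu^Te+2\sum_{j\in J}\nu_je_j>0$. The map $e\mapsto e'$ is injective and preserves weights, so $\omega^-\le\omega^+$.
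\end{proof}

\subsection{Finite element total variation}

Let $\mathcal T$ be the Kuhn triangulation of $[0,N-1]^d$. The vertices of each simplex form a path in $V$ that increases every coordinate by one, in some order. For $T\in\mathcal T$, let $\nabla_Tx\in\R^d$ be the gradient of the affine interpolant of $x$ on $T$. Each component of $\nabla_Tx$ is a difference of two entries of $x$.

\begin{definition}[finite element total variation]
For fixed weights $\lambda_T>0$, let
\[
\TVF(x)=\sum_{T\in\mathcal T}\lambda_T\|\nabla_Tx\|.
\]
\end{definition}

For $\lambda_T=1/d!$ this is the exact total variation of the interpolant. For $d=2$, after reflecting one axis, it is the mean of the forward and backward difference isotropic total variations, each summed over the pixels where both differences exist.

In connection with $\TVF$, edges, paths and connected subsets of $V$ refer to the edges of $\mathcal T$, and triangles are its two-dimensional faces. We use the simple connectivity of the cube in the following form.

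\begin{lemma}[integration]\label{lem:int}
An antisymmetric function on oriented edges, with values in $\R$ or $\Z/2\Z$, that sums to zero around every triangle sums to zero around every closed path. In particular, let vectors $u_T\in\R^d$ satisfy $u_T^Te=u_{T'}^Te$ whenever $e$ is a common edge of $T$ and $T'$. Then there is an image $x$ with $\nabla_Tx=u_T$ for all $T$.
\end{lemma}
\begin{proof}
The first simplicial cohomology of the cube vanishes. For the second statement, sum the numbers $u_T^Te$ along paths from a fixed vertex.
\end{proof}

\begin{definition}[flat directions and minimal images]
An image $z$ is \emph{flat} at $x$ if there are $\tau_T\in[-1,1]$ with $\nabla_Tz=\tau_T\nabla_Tx$ for all $T$. For $Y\subseteq V$, an image $x$ is \emph{$Y$-minimal} if it minimizes $\TVF$ among all images that agree with it on $Y$.
\end{definition}

If $\TVF(x+z)+\TVF(x-z)=2\TVF(x)$, then $z$ is flat at $x$, by the equality case of the Euclidean triangle inequality.

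The next lemma is a discrete counterpart of uniqueness in the least gradient problem \cite{swz,jmn}. The parity step in its proof is a standard tool for showing that boundaries are connected, see \cite{timar}.

\begin{lemma}[uniqueness for the Dirichlet problem]\label{lem:dirichlet}
Let $Y\subseteq V$ be non-empty and connected. Two $Y$-minimal images that agree on $Y$ are equal.
\end{lemma}
\begin{proof}
Write the two images as $x\pm z$. Then $x$ is $Y$-minimal, $z$ is flat at $x$, and $z=0$ on $Y$. Suppose that $z\ne0$. Let $Z$ be the component of $\{p:z_p=0\}$ containing $Y$, and let $U$ be a component of $V\setminus Z$. Call an edge \emph{crossing} if exactly one of its ends is in $U$. The other end then lies in $Z$, and $z$ is non-zero at the end in $U$. So every simplex $T$ containing a crossing edge has $\nabla_Tz\ne0$, and hence $\tau_T\ne0$ and $\nabla_Tx\ne0$.

A triangle contains zero or two crossing edges. If it contains two, let $p,p'$ be their ends in $Z$, possibly equal. From $z_p=z_{p'}$ and $\tau_T\ne0$ we get $x_p=x_{p'}$.

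Fix a crossing edge and let $t$ be the value of $x$ at its end in $Z$. Mark all crossing edges whose end in $Z$ has the value $t$. Every triangle contains an even number of marked edges, and by Lemma \ref{lem:int} so does every closed path. Any other crossing edge forms a closed path with the fixed edge, a path in $U$ and a path in $Z$. Thus all crossing edges are marked.

Now replace $x$ by the constant $t$ on $U$. The gradient becomes zero on every simplex that meets $U$ and is unchanged on the others. This strictly decreases $\TVF$ and does not change $x$ on $Y$, a contradiction.
\end{proof}

We use the following facts on semialgebraic sets \cite{bcr,vdd}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Dimension is preserved by semialgebraic injections and is not increased by semialgebraic maps. The dimension of a set is at most that of its image plus the largest dimension of a fibre. A semialgebraic set-valued map with non-empty values on an open set has a semialgebraic selection, which is $C^1$ on a dense open subset. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial.

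\begin{proposition}[dimension of the flat directions]\label{prop:flat}
Let $\Gamma\subseteq V$ be non-empty and connected, and let $S\subseteq V$ be non-empty. Let $Y_S$ be the component of $\Gamma\cup(V\setminus S)$ that contains $\Gamma$. Let $\mathcal D_S$ be the set of images with support exactly $S$ that are flat at some $Y_S$-minimal image. Then $\mathcal D_S$ is semialgebraic, is invariant under positive scaling, and has dimension at most $|S\cap\Gamma|$.
\end{proposition}
\begin{proof}
The first two properties follow from the definitions. Let $z\in\mathcal D_S$ be flat at the $Y_S$-minimal image $x$. Along a common edge of $T$ and $T'$, either $x$ is constant or $\tau_T=\tau_{T'}$. By Lemma \ref{lem:int}, there is therefore an image $\tilde x$ with
\[
\nabla_T\tilde x=|\tau_T|\nabla_Tx=\sigma_T\nabla_Tz,\qquad\sigma_T\in\{-1,1\}.
\]
Since $|\tau_T|\le1$, we have $\TVF(x)=\TVF(\tilde x)+\TVF(x-\tilde x)$. It follows that $\tilde x$ is $Y_S$-minimal, since adding $x-\tilde x$ to a better competitor for $\tilde x$ would give a better competitor for $x$.

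For $\sigma\in\{-1,1\}^{\mathcal T}$, let $\mathcal D_{S,\sigma}$ be the set of $z$ with support $S$ such that $(\sigma_T\nabla_Tz)_T$ is the gradient of a $Y_S$-minimal image. These finitely many semialgebraic sets cover $\mathcal D_S$. It remains to show that restriction to $S\cap\Gamma$ is injective on each of them.

Let $z,z'\in\mathcal D_{S,\sigma}$ agree on $S\cap\Gamma$, and let $\tilde x,\tilde x'$ be corresponding minimal images. Then $z=z'$ on $Y_S$, so $\tilde x-\tilde x'$ is constant along every edge in $Y_S$. As $Y_S$ is connected, we may add a constant to $\tilde x'$ so that $\tilde x=\tilde x'$ on $Y_S$. Lemma \ref{lem:dirichlet} gives $\tilde x=\tilde x'$. Hence $z-z'$ is constant, and it vanishes on $\Gamma$.
\end{proof}

\section{Well-posedness of total variation regularized regression}\label{sec:wp}

We first isolate the two properties of tomographic matrices that the proofs use. We then consider existence, uniqueness and continuity in turn.

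\subsection{Forward operators}

The first property says that the row space contains a family of thin sheets that cover the grid and are transversal to the stencil. It is preserved when rows are added to $A$.

\begin{definition}[oblique sweep]\label{def:sweep}
Let $\Lambda\ge1$. The matrix $A$ has a \emph{$\Lambda$-sweep} for the stencil $\mathcal E$ if there are a vector $\nu\in\R^d$ with $\nu^Te\ne0$ for all $e\in\mathcal E$, a function $\phi:V\to\R$, and nonnegative vectors $g_i\in\row(A)$, $i\in\Z$, such that
\begin{itemize}
\item $\Lambda^{-1}\le\phi(p+e)-\phi(p)\le\Lambda$ whenever $p,p+e\in V$, $e\in\mathcal E$ and $\nu^Te>0$,
\item $(g_i)_p=0$ whenever $|\phi(p)-i|>\Lambda$,
\item $\Lambda^{-1}\le\sum_i(g_i)_p\le\Lambda$ for all $p\in V$.
\end{itemize}
\end{definition}

The second property concerns only the positions of the non-zero entries.

\begin{definition}[anchored pattern]\label{def:anchored}
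A \emph{pattern} is a list of sets $R_1,\dots,R_m\subseteq V$. We write $\mathcal A$ for the vector space of matrices whose $i$-th row vanishes outside $R_i$ for every $i$. The pattern is \emph{anchored} if there is a non-empty connected set $\Gamma\subseteq V$ such that
\begin{enumerate}
\item[(A1)] every connected component of every $R_i$ meets $\Gamma$,
\item[(A2)] every subset $F\subseteq\Gamma$ meets $R_i$ for at least $|F|$ indices $i$.
\end{enumerate}
\end{definition}

In tomography, $R_i$ is the footprint of a ray and $\Gamma$ is the boundary of the grid. Condition (A1) then says that rays reach the boundary. By Hall's theorem, (A2) says that the boundary points can be assigned distinct rays through them.

\subsection{Existence}

Both total variations vanish exactly on the constant images. If $A\one_V\ne0$, then $f(x)+\|Ax\|$ is a norm for either choice of $f$, so
\begin{equation}\label{eq:coercive}
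\|x\|\le C\big(f(x)+\|Ax\|\big).
\end{equation}
The objective in \eqref{eq:problem} is then coercive, and a solution exists for every $b$, with or without the constraint $x\ge0$. A matrix with a sweep always satisfies $A\one_V\neq0$.

\subsection{Non-uniqueness for graph total variation}

We look for a vector in the row space that is positive near one corner of the grid, is negative far from it, and vanishes in between. If a tight set for this vector protrudes into the middle region, its points there can be removed one at a time, and each removal contributes one dimension to an accessible cone. The main work is to find a protrusion that fills a fixed fraction of the grid.

\begin{theorem}[an oblique sweep forces large solution sets]\label{thm:ill}
Let $f=\TVG$. There are $c,N_0>0$, depending only on $d$, $\Lambda$ and the stencil, such that the following holds. If $N\ge N_0$ and $A$ has a $\Lambda$-sweep, then some $v\in\row(A)\cap\partial f(0)$ satisfies $\dim\cone(v)\ge cN^d$. Moreover, for every $\gamma>0$ there is a non-empty open set of data for which the solution set of \eqref{eq:problem}, with or without the constraint $x\ge0$, has dimension at least $cN^d-\rank(A)$.
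\end{theorem}

\begin{proof}
All constants depend only on $d$, $\Lambda$ and the stencil, the letters $c$ and $C$ may change from line to line, and $N$ is large. After reflecting the grid and shifting $\phi$ and the index $i$ by an integer, we may assume that $\nu$ has positive coordinates and $0\le\phi(0)<1$. Then $\phi$ increases in every coordinate, $\|p\|_1/\Lambda\le\phi(p)\le1+\Lambda\|p\|_1$, and
\begin{equation}\label{eq:slab}
\text{an axis-parallel line has at most $\Lambda t+1$ points with $\phi$ in a given interval of length $t$.}
\end{equation}

\emph{Step 1: a family of subgradients.}
Let $h$ be the multiple of $\sum_{i>N/(2\Lambda)}g_i$ with $h(V)=1$. This sum is at least $1/\Lambda$ where $\|p\|_1\ge N-1$, which holds on at least half of $V$. Hence $0\le h\le CN^{-d}$. Also, $h=0$ on $Q:=B_{\beta N}(0)$, where $\beta=1/(4d\Lambda^2)$.

For a small constant $\delta$ and large integers $k\le\delta N$, define
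\[
\bar g_k=\sum_{i\le k}g_i,\qquad u_k=\bar g_k-\bar g_k(V)\,h,\qquad
\rho_k=\max_{\emptyset\ne E\subsetneq V}\frac{u_k(E)}{\Per(E)}.
\]
The vector $\bar g_k$ is bounded by $\Lambda$, is at least $1/\Lambda$ on $B_{ck}(0)$, and is supported in $H_k:=\{\phi\le k+\Lambda\}\subseteq B_{Ck}(0)$. We take $\delta$ so small that $H_k\subseteq B_{\beta N/8}(0)$. Testing with $B_{ck}(0)$ gives $\rho_k\ge ck$. Since $u_k(V)=0$, the vector $v_k=u_k/\rho_k$ lies in $\row(A)\cap\partial f(0)$. Its tight sets other than $\emptyset$ and $V$ are the maximizers of the ratio, and
\begin{equation}\label{eq:signs}
v_k\le C/k\ \text{ on }V,\qquad v_k\le0\ \text{ outside }H_k,\qquad v_k\ge0\ \text{ on }Q.
\end{equation}

Let $E$ be a maximizer. If $|E|>N^d/2$, then \eqref{eq:iso} gives $|V\setminus E|\le CN\Per(E)$, and so
\[
u_k(E)=-u_k(V\setminus E)\le C(k/N)^d\,|V\setminus E|\le C\delta^{d-1}k\Per(E).
\]
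For small $\delta$ this contradicts $\rho_k\ge ck$. Thus $|E|\le N^d/2$ and $|E|\le C\Per(E)^{d/(d-1)}$. Combining this with $ck\Per(E)\le u_k(E)\le C\min\{|E|,k^d\}$, we obtain
\begin{equation}\label{eq:sizes}
ck^{d-1}\le\Per(E)\le Ck^{d-1},\qquad |E|\le Ck^d,\qquad ck\le\rho_k\le Ck.
\end{equation}
If $E$ contained a point $p\notin Q$, then $B_{\beta N/4}(p)$ would miss $H_k$, and Lemma \ref{lem:density} would give $|E|\ge cN^d$. No constant so far depends on $\delta$, so this contradicts \eqref{eq:sizes} for small $\delta$. We fix such a $\delta$. All maximizers then lie in $Q$.

\emph{Step 2: choice of $k$.}
Let $k_2=\lfloor\delta N\rfloor$. By \eqref{eq:sizes}, there is an integer $k_1$ with $cN\le k_1<k_2$ and $\rho_{k_1}\le\rho_{k_2}/2$. So some $k\in(k_1,k_2]$ satisfies $\rho_k-\rho_{k-1}\ge c$. Fix this $k$, write $v=v_k$ and $H=H_k$, and let $E$ be a maximizer of largest cardinality. As $h=0$ on $E$,
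\[
g_k(E)=u_k(E)-u_{k-1}(E)\ge(\rho_k-\rho_{k-1})\Per(E)\ge ck^{d-1}.
\]
Hence $E$ has at least $ck^{d-1}$ points with $|\phi-k|\le\Lambda$. They lie in $B_{Ck}(0)$, so by \eqref{eq:slab} at most $Ctk^{d-1}$ of them have a coordinate smaller than $tk$, provided that $tk\geq1$. For a small constant $t>0$, the set
\[
W=\{p\in E:\ |\phi(p)-k|\le\Lambda,\ \min\nolimits_jp_j\ge tk\}
\]
therefore has at least $ck^{d-1}$ points.

\emph{Step 3: the points of $E\setminus H$ are free.}
Remove the points of $E\setminus H$ from $E$ one at a time, in order of decreasing $\phi$. By \eqref{eq:signs} and Lemma \ref{lem:moves}(i), every intermediate set is tight. In particular $E\cap H$ is tight, and $\one_{\{p\}}\in\cone(v)-\cone(v)$ for all $p\in E\setminus H$. Thus
\begin{equation}\label{eq:dim}
\dim\cone(v)\ge|E\setminus H|.
\end{equation}

\emph{Step 4: a hole near $W$ costs perimeter below $W$.}
We claim that there are constants $\eta,\varepsilon\in(0,1)$ and $r_0,M\ge1$ with the following property. If $r_0\le r\le\eta k$, $p\in W$ and $B_r(p)\not\subseteq E$, then at least $cr^{d-1}$ unit edges between $E$ and its complement lie in
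\[
B_{Mr}(p)\cap\Sigma_r,\qquad \Sigma_r:=\{k-Mr\le\phi\le k-\varepsilon r\}.
\]

By Lemma \ref{lem:moves}(ii) and the maximality of $E$, every point of $Q\setminus E$ with all coordinates at least $L$ has a lower neighbour outside $E$. Start at a point of $B_r(p)\setminus E$ and pass repeatedly to such a neighbour. Each step lowers $\phi$ by at least $1/\Lambda$. After at most $Cr$ steps we reach a point $p'\notin E$ with $\phi\le k-r$ on $B_r(p')$. For small $\eta$, this walk and the cube $B_r(p')$ stay in $Q$, and all their coordinates are at least $L$. Apply Lemma \ref{lem:density} to $V\setminus E$ and $-v$. It shows that $F^-=B_r(p')\setminus E$ has at least $cr^d$ points.

For small $\eta$ we also have $v\le\kappa/r$ everywhere. Applied to the tight set $E\cap H$, the lemma gives $|E\cap H\cap B_r(p)|\ge cr^d$. By \eqref{eq:slab}, at most $C(\varepsilon r+1)r^{d-1}$ of these points have $\phi>k-\varepsilon r$. For small $\varepsilon$ and large $r_0$, the remaining ones form a set $F^+\subseteq E$ with at least $cr^d$ points.

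Join each $q\in F^+$ to each $q'\in F^-$ by a path of unit steps. First lower the coordinates with $q_j>q_j'$, in order of index, and then raise the others, in order of index. Since $\phi$ increases in every coordinate, the path stays in $\{\phi\le k-\varepsilon r\}$. It also stays in $B_{Cr}(p)$, so it lies in $B_{Mr}(p)\cap\Sigma_r$ for a suitable $M$. Each of these $cr^{2d}$ or more paths contains an edge leaving $E$. Once the set of lowered coordinates is fixed, an edge of the path determines one of $q_j,q'_j$ for each of the $d-1$ coordinates in which the edge does not move. So an edge lies on at most $Cr^{d+1}$ paths, and the claim follows.

\emph{Step 5: some large cube has no hole.}
Call $r\in[r_0,\eta k]$ bad if $B_r(p)\not\subseteq E$ for all $p\in W$. By \eqref{eq:slab}, a cube of radius $2Mr$ contains at most $Cr^{d-1}$ points of $W$. We can therefore choose at least $c(k/r)^{d-1}$ points $p\in W$ whose cubes $B_{Mr}(p)$ are disjoint. If $r$ is bad, Step 4 shows that the edges in $\Sigma_r$ contribute at least $ck^{d-1}$ to $\Per(E)$, with $c$ independent of $r$.

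The sets $\Sigma_r$ for $r=\eta k(\varepsilon/2M)^j$, $j=0,1,\dots$, are disjoint. By \eqref{eq:sizes}, only a bounded number of these radii can be bad. For large $N$, we thus find $r\in[ck,\eta k]$ and $p\in W$ with $B_r(p)\subseteq E$. The points $p+q$ with $q\in\Z^d\cap[r/2,r]^d$ lie in $B_r(p)$ and satisfy $\phi\ge k-\Lambda+dr/(2\Lambda)>k+\Lambda$. Hence $|E\setminus H|\ge cr^d\ge cN^d$, and \eqref{eq:dim} proves the first statement.

\emph{Step 6: an open set of data.}
The polyhedron $\mathcal Y=\{y:A^Ty\in\partial f(0)\}$ has lineality space $\Null(A^T)$, because $\partial f(0)$ is bounded. Write $v=A^Ty_0$. Choose $y$ in a minimal face of $\mathcal Y$ contained in the smallest face that contains $y_0$. For $x\in\cone(v)$, the linear function $y'\mapsto y'^TAx$ attains its maximum $f(x)$ over $\mathcal Y$ at $y_0$, and hence at $y$. So $\cone:=\cone(A^Ty)$ contains $\cone(v)$.

The normal cone of $\mathcal Y$ at $y$ is $A\cone$, and it has dimension $\rank(A)$ because the face is minimal. As $\cone$ contains the constant images, the strictly positive images in its relative interior form a non-empty open subset $O$ of its linear span. Thus $AO$ is open in the column space of $A$, and $AO+\gamma y+\Null(A^T)$ is an open set of data. If $x\in O$ and $b\in Ax+\gamma y+\Null(A^T)$, every point of $O\cap(x+\Null(A))$ is a positive solution of \eqref{eq:problem}. This set has dimension $\dim\cone-\rank(A)$.
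\end{proof}

\subsection{Uniqueness for finite element total variation}

For dense matrices, generic uniqueness is closely related to the theorem of Ewald, Larman and Rogers on segments in the boundary of a convex body \cite{elr}. For matrices with a prescribed pattern, genericity gives a weaker conclusion: the difference of two solutions avoids every ray with a non-zero residual.

\begin{lemma}[generic complementarity]\label{lem:compl}
Fix a pattern and a proper convex semialgebraic function $f$. Let $\mathcal B$ be the set of $A\in\mathcal A$ for which there are $x,y,z$ with
\[
Az=0,\qquad A^Ty\in\partial f(x+z)\cap\partial f(x-z),\qquad y_iz_p\ne0\ \text{ for some $i$ and $p\in R_i$}.
\]
Then $\mathcal B$ is semialgebraic and has empty interior.
\end{lemma}
\begin{proof}
The set is defined by a first-order formula. If it has an interior point, then $x,y,z$ can be chosen as $C^1$ functions on a non-empty open subset of $\mathcal A$. Take $A$ in this subset and any $D\in\mathcal A$. Let $x_t,y_t,z_t$ be the values at $A+tD$, and let $v_t=(A+tD)^Ty_t$. Monotonicity of $\partial f$ gives
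\[
(v_t-v_0)^T\big((x_t+z_t)-(x_0-z_0)\big)\ge0.
\]
Dividing by $t$ and letting $t\to0$ from both sides, we get
\[
0=\dot v_0^Tz_0=y_0^TDz_0+\dot y_0^TAz_0=y_0^TDz_0.
\]
Since $D\in\mathcal A$ is arbitrary, $(y_0)_i(z_0)_p=0$ for all $i$ and $p\in R_i$, a contradiction.
\end{proof}

\begin{theorem}[generic uniqueness for anchored patterns]\label{thm:unique}
Let $f=\TVF$. For every anchored pattern there is a non-zero polynomial $\Phi$ on $\mathcal A$ with the following property. If $\Phi(A)\ne0$, then $A\one_V\neq0$ and problem \eqref{eq:problem}, with or without the constraint $x\ge0$, has exactly one solution for every $b$ and every $\gamma>0$.
\end{theorem}
\begin{proof}
We treat the two problems separately and multiply the resulting polynomials. In the constrained case, we include the constraint in $f$ as an indicator function. Let $A\in\mathcal A\setminus\mathcal B$, and suppose that $x+z$ and $x-z$ are distinct solutions for some $b$ and $\gamma$. Then $x$ is also a solution, $Az=0$, and $\TVF$ has the same value at all three images. So $z$ is flat at $x$. With $y=(b-Ax)/\gamma$, the vector $v=A^Ty$ is a subgradient of $f$ at all three images.

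Let $S$ be the support of $z$, and let $Y_S$ be as in Proposition \ref{prop:flat}. If $y_i\ne0$, then $R_i$ misses $S$ because $A\notin\mathcal B$, and so $R_i\subseteq Y_S$ by (A1). Hence $v$ vanishes outside $Y_S$. By the subgradient inequality, $x$ minimizes $f$ among the images that agree with it on $Y_S$. In the constrained case, replacing a competitor by its positive part preserves its values on $Y_S$ and does not increase $\TVF$. So in both cases $x$ is $Y_S$-minimal, and $z\in\mathcal D_S$.

It follows that $A$ lies in the projection of
\[
\mathcal I_S=\{(A',z')\in\mathcal A\times\mathcal D_S:\ \|z'\|=1,\ A'z'=0\}.
\]
By Proposition \ref{prop:flat}, the unit vectors of $\mathcal D_S$ form a set of dimension at most $|S\cap\Gamma|-1$. For fixed $z'$, each $R_i$ that meets $S$ imposes one non-trivial linear equation on row $i$ of $A'$. By (A2), there are at least $|S\cap\Gamma|$ such rows. Therefore $\dim\mathcal I_S\le\dim\mathcal A-1$.

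The projections of the sets $\mathcal I_S$, the set $\mathcal B$ and the proper subspace $\{A:A\one_V=0\}$ are finitely many semialgebraic sets with empty interior. Let $\Phi$ be a non-zero polynomial that vanishes on all of them. If $\Phi(A)\neq0$, then solutions are unique, and they exist by \eqref{eq:coercive}.
\end{proof}

\subsection{Continuity}

For convex piecewise linear regularizers, uniqueness for all data makes the solution map piecewise linear \cite{eda}. Although $\TVF$ is not piecewise linear, uniqueness still gives a Lipschitz estimate, for any matrix $A$.

\begin{theorem}[uniqueness implies Lipschitz continuity]\label{thm:lip}
Let $f=\TVF$, $\gamma>0$ and $A\one_V\ne0$. If \eqref{eq:problem}, with or without the constraint $x\ge0$, has a unique solution $x(b)$ for every $b$, then $x(\cdot)$ is continuous. In the unconstrained case, there is a constant $C$, depending on $A$, $f$ and $\gamma$, such that
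\[
\|x(b)-x(b')\|\le C\,(1+\|b\|+\|b'\|)^{1/2}\,\|b-b'\|\qquad\text{for all }b,b'.
\]
\end{theorem}
\begin{proof}
Comparison with the zero image and \eqref{eq:coercive} show that $x(\cdot)$ is locally bounded. Its graph is closed, so it is continuous.

Now consider the unconstrained problem and write $x=x(b)$. The optimality condition gives vectors $q_T$ with
\begin{equation}\label{eq:kkt}
A^T(b-Ax)=\gamma\sum_T\lambda_T\nabla_T^*q_T,\qquad\|q_T\|\le1,\qquad\nabla_Tx=n_Tq_T,\quad n_T:=\|\nabla_Tx\|,
\end{equation}
where $\nabla_T^*$ is the adjoint of $\nabla_T$. Multiplying by $x$ shows that $\|Ax\|\le\|b\|$. Moreover $f(x)\le f(A^\dagger Ax)$, where $A^\dagger$ is the pseudoinverse. So $\|x\|\le C\|b\|$ by \eqref{eq:coercive}.

Let primes denote the same quantities for $b'$. Since $\|q_T\|=1$ whenever $n_T>0$, and likewise for $q_T'$,
\[
(q_T-q_T')^T\nabla_T(x-x')\ge\tfrac12(n_T+n_T')\|q_T-q_T'\|^2.
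\]
Subtracting the two instances of \eqref{eq:kkt} and multiplying by $x-x'$, we obtain
\begin{equation}\label{eq:mono}
\|A(x-x')\|\le\|b-b'\|,\qquad(n_T+n_T')\|q_T-q_T'\|^2\le C\|b-b'\|^2.
\end{equation}

Suppose that the estimate in the theorem fails. Then there is a sequence of pairs $b,b'$ along which $\delta:=\|x-x'\|>0$ and $M:=1+\|b\|+\|b'\|$ satisfy $M^{1/2}\|b-b'\|/\delta\to0$. Passing to a subsequence, we may assume that
\[
(x-x')/\delta\to z,\qquad q_T\to\bar q_T,\qquad(n_T-n_T')/\delta\to\tau_T.
\]
Then $\|z\|=1$ and $Az=0$. The vector $v=\sum_T\lambda_T\nabla_T^*\bar q_T$ lies in $\partial f(0)$ and is of the form $A^Ty$. We have
\[
\nabla_T(x-x')=(n_T-n_T')q_T+n_T'(q_T-q_T').
\]
By \eqref{eq:mono} and $n_T'\le CM$, the last term has norm at most $CM^{1/2}\|b-b'\|=o(\delta)$. Hence $\nabla_Tz=\tau_T\bar q_T$.

If $\nabla_Tz\ne0$, then eventually $n_T+n_T'\ge c\delta$. Since $\delta\le CM$, inequality \eqref{eq:mono} gives $\|q_T-q_T'\|^2\le CM\|b-b'\|^2/\delta^2\to0$. So for such $T$ we also have $q_T'\to\bar q_T$, and $\|\bar q_T\|=1$.

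Let $e$ be a common edge of $T$ and $T'$ along which $z$ is not constant. Then $\tau_T\bar q_T^Te=\tau_{T'}\bar q_{T'}^Te\ne0$. Far along the sequence, at least one of $x,x'$ has a non-zero increment along $e$. If $x$ does, then $q_T^Te$ and $q_{T'}^Te$ both have the sign of this increment, and the same holds with primes if $x'$ does. Therefore $\bar q_T^Te$ and $\bar q_{T'}^Te$ have the same sign, and so do $\tau_T$ and $\tau_{T'}$. This proves that
\[
|\tau_T|\,\bar q_T^Te=|\tau_{T'}|\,\bar q_{T'}^Te.
\]
If $z$ is constant along $e$, both sides are zero.

By Lemma \ref{lem:int}, there is an image $\tilde x$ with $\nabla_T\tilde x=|\tau_T|\bar q_T$. The gradient $\nabla_T(\tilde x\pm z)=(|\tau_T|\pm\tau_T)\bar q_T$ is zero if $\nabla_Tz=0$, and is otherwise a nonnegative multiple of the unit vector $\bar q_T$. Hence $\tilde x\pm z\in\cone(v)$. Both images solve \eqref{eq:problem} for the data $A\tilde x+\gamma y$, which contradicts uniqueness.
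\end{proof}

\section{Implications}\label{sec:impl}

We now verify the two structural properties for parallel-beam scans. We then show that, for the Kaiser--Bessel projector, shifting the detectors provides all the genericity that Theorem \ref{thm:unique} needs.

\subsection{Parallel-beam scans}

\begin{proposition}[one oblique view is a sweep]\label{prop:sweep}
Let $\xi$ be a direction that is not parallel to a vector of the stencil. Suppose that some of the rows of $A$ are associated with lines parallel to $\xi$, are nonnegative, and vanish at distance greater than $a$ from their lines. Suppose also that the sum of these rows lies in $[\Lambda_0^{-1},\Lambda_0]$ at every point of $V$. Then $A$ has a $\Lambda$-sweep, where $\Lambda$ depends only on $\xi$, $a$, $\Lambda_0$ and the stencil.
\end{proposition}
\begin{proof}
Each condition $\nu^Te=0$ defines a proper subspace of $\xi^\perp$. So there is a unit vector $\nu\perp\xi$ with $\nu^Te\ne0$ for all $e\in\mathcal E$. The function $\phi(p)=\nu^Tp$ is constant along each of the lines. Let $g_i$ be the sum of the rows for which this constant lies in $[i,i+1)$. Then $g_i$ vanishes where $|\phi-i|>a+1$, and the other two conditions of Definition \ref{def:sweep} hold by construction.
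\end{proof}

\begin{proposition}[a few views are anchored]\label{prop:anchored}
Assume that $N\ge2$, $2a>\sqrt d+\Delta\sqrt{d-1}$ and \eqref{eq:cover} holds. Then, for all offsets, the sets $R_{k,i}=\{p\in V:\|P_kp-s_k-\Delta i\|<a\}$ that are non-empty form an anchored pattern.
\end{proposition}
\begin{proof}
Let $\Gamma$ be the set of points with some coordinate equal to $0$ or $N-1$. It is connected because $d\ge2$.

To prove (A1), let $p\in R_{k,i}$ and let $z$ be the point of the ray nearest to $p$. Move from $p$ by unit steps in $\Z^d$ to a lattice point nearest to $z$, never increasing the distance to $z$. From there, follow the centres of the closed unit cubes that meet the ray. These centres are connected by unit steps and lie within $\sqrt d/2<a$ of the ray. We obtain an unbounded path at distance less than $a$ from the ray, and it meets $\Gamma$ before it leaves $V$.

To prove (A2), choose for each $p\in\Gamma$ a facet $\Pi_p$ of the unit cube centred at $p$ that lies in the boundary of $[-\frac12,N-\frac12]^d$. Let $j(p)$ be the coordinate direction normal to it. The facets do not overlap, and $P_k\Pi_p$ has volume $|(\xi_k)_{j(p)}|$. Almost every line parallel to $\xi_k$ meets the boundary of the large cube at most twice. So for $F\subseteq\Gamma$, the set $\bigcup_{p\in F}P_k\Pi_p$ meets at least
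\[
\frac{1}{2\Delta^{d-1}}\sum_{p\in F}|(\xi_k)_{j(p)}|
\]
of the cells $s_k+\Delta i+[-\frac\Delta2,\frac\Delta2]^{d-1}$. If $P_k\Pi_p$ meets cell $i$, then $\|P_kp-s_k-\Delta i\|\le\frac12(\sqrt d+\Delta\sqrt{d-1})<a$, so $p\in R_{k,i}$. Summing over $k$ and using \eqref{eq:cover} gives (A2).
\end{proof}

\subsection{The Kaiser--Bessel projector}

The matrix \eqref{eq:kb} has of the order of $KN^d$ non-zero entries and only $K(d-1)$ offset parameters. Nevertheless, the entries satisfy no polynomial relation as functions of the offsets. We deduce this from the following theorem of Ax \cite[Theorem 3]{ax}. If $z_1,\dots,z_n$ are analytic functions on a connected open set and no non-trivial rational linear combination of them is constant, then the field $\mathbb C(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n+\varrho$ over $\mathbb C$, where $\varrho$ is the generic rank of the Jacobian of $(z_1,\dots,z_n)$.

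\begin{proposition}[generic offsets give generic matrices]\label{prop:generic}
Assume \eqref{eq:nonres}. For each pattern, let $\Phi$ be a non-zero polynomial on the corresponding space $\mathcal A$. Then, for almost every $s=(s_1,\dots,s_K)$, the matrix $A(s)$ in \eqref{eq:kb} satisfies $\Phi(A(s))\ne0$, where $\Phi$ belongs to the pattern of non-zero entries of $A(s)$.
\end{proposition}
\begin{proof}
The offsets for which some distance $\|P_kp-s_k-\Delta i\|$ equals $a$ form a closed null set. Its complement has countably many components, and the pattern is constant on each of them, since $\psi>0$ on $[0,a)$. Fix a component and number the non-zero entries by $j=1,\dots,n$. For the entry $j=((k,i),p)$, put
\[
w_j(s)=\big(1-\|s_k-c_j\|^2/a^2\big)^{1/2},\qquad c_j=P_kp-\Delta i.
\]
By \eqref{eq:nonres}, the centres $c_j$ within one view are distinct. Hence the polynomials $w_j^2$ are non-constant, square-free and pairwise non-proportional. Square roots of elements in distinct square classes of a field of characteristic zero are linearly independent over that field. So $1,w_1,\dots,w_n$ are linearly independent over $\R(s)$, and Ax's theorem applies to $z_j=\alpha w_j$.

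The $w_j$ are algebraic functions, so the transcendence degree of $\mathbb F=\mathbb C(w_1,\dots,w_n)$ equals $\varrho$. Thus $e^{\alpha w_1},\dots,e^{\alpha w_n}$ are algebraically independent over $\mathbb F$. By the closed form of the Bessel functions of half-integer order, entry $j$ equals
\[
\pi_+(w_j)e^{\alpha w_j}+\pi_-(w_j)e^{-\alpha w_j},
\]
where $\pi_\pm$ are non-zero polynomials. So each $e^{\alpha w_j}$ is algebraic over the field generated by $\mathbb F$ and the $n$ entries, and these entries must be algebraically independent as well. Hence $\Phi(A(s))$ is a non-zero analytic function on the component, and its zero set is null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), every grid point lies within $\Delta\sqrt{d-1}/2<a$ of some ray of the first view, and within $a$ of a bounded number of them. So Proposition \ref{prop:sweep} applies, with $\Lambda_0$ depending only on $d$, $\psi$ and $\Delta$. Each view has at most $CN^{d-1}$ non-zero rows. By Theorem \ref{thm:ill}, the solution sets have dimension at least $c_1N^d-CKN^{d-1}$ on an open set of data, for some $c_1>0$. This is at least $c_1N^d/2$ when $K\le c_1N/(2C)$.

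For (ii), every pattern that occurs is anchored, by Proposition \ref{prop:anchored}. Apply Proposition \ref{prop:generic} to the polynomials of Theorem \ref{thm:unique}. This gives existence and uniqueness for almost all offsets. Theorem \ref{thm:lip} gives continuity and, without the constraint, the Lipschitz estimate.
\end{proof}

\subsection{Comparison between the two discretizations}

Take $\Delta=1$ and $a=2$, which satisfy the condition on $a$ for $d=2,3$. In the plane, two orthogonal directions contribute at least $1$ to each sum in \eqref{eq:cover}. So four views at the angles $\theta+k\pi/4$ satisfy \eqref{eq:cover}, and for each $N$ condition \eqref{eq:nonres} excludes only finitely many $\theta\in[0,2\pi)$. In three dimensions, the four space diagonals give the sum $4/\sqrt3>2$, and almost all choices of $P_1,\dots,P_4$ with nearby directions satisfy both conditions. Four views therefore suffice for $\TVF$ at every resolution.

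For $\TVG$, the order $N$ in Theorem \ref{thm:main}(i) cannot be improved. Each view covers $V$, and each ray meets at most $CN$ grid points. With $K\ge CN$ views, every $F\subseteq V$ thus meets at least $|F|$ rays. By Hall's theorem, some $N^d\times N^d$ minor is then a non-zero polynomial on $\mathcal A$. Under \eqref{eq:nonres}, Proposition \ref{prop:generic} shows that $A$ is injective for almost all offsets. So, up to a constant factor, graph total variation needs as many views for well-posedness as unregularized least squares.

The obliqueness assumption cannot simply be dropped. Let $A$ consist of the sums along one coordinate axis, and let the stencil be the nearest-neighbour one. Averaging an image along this axis preserves $Ax$ and strictly lowers $\TVG$, unless the image is already constant along the axis. Such images are determined by $Ax$, so the solution is unique for all data. By Theorem \ref{thm:ill}, adding one oblique view as in Proposition \ref{prop:sweep}, with $O(N^{d-1})$ rays, creates solution sets of dimension $cN^d$ for large $N$. This is a strong form of the observation in \cite{eda} that additional measurements can destroy well-posedness.

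\section{Conclusions}

Whether sparse-view total variation tomography is well-posed depends on the discretization. With graph total variation on a fixed reflection-symmetric stencil, one oblique view forces the number of measurements to be proportional to the number of pixels, and a larger stencil changes only the constant. With finite element total variation, it is enough that the rays are anchored and the matrix is generic on its pattern. For the Kaiser--Bessel projector in two and three dimensions, four suitable views with generic offsets achieve this.

These results concern the uniqueness and stability of the minimizer, not its distance from the true image, and we have not estimated how the Lipschitz constant depends on $N$. Two cases remain open. The proof of Lemma \ref{lem:dirichlet} uses every simplex of the triangulation, so it does not cover isotropic total variation built from forward differences alone. Also, Proposition \ref{prop:generic} relies on the transcendence of the kernel. For line-length or strip projectors with an anchored pattern, Theorem \ref{thm:unique} guarantees uniqueness only after an arbitrarily small generic perturbation of the non-zero entries.

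\end{document}
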